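# A THIRD-EIGENVALUE LAW FOR ADAPTIVE PRECISION IN SMALL-STEP DITHERED ADAM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A low-precision optimizer can fix its write widths in advance or choose them after seeing its rounding errors. We determine how much the second option is worth. We consider Adam with uniform dither on a $d$-dimensional objective, not necessarily convex or separable, whose exact run converges to a nondegenerate minimizer. We assume a small step size, a horizon above a threshold of order $\log(1/\varepsilon)$, and a minimum width of order $(\log\log(1/\varepsilon))^2$. Let $\chi_i$ be the contraction rate, in bits per iteration, associated with the $i$th smallest Hessian eigenvalue. Suppose that $d\ge3$ and that each vector write has one width. Then the least cumulative precision above the minimum that gives squared error $\varepsilon$ with high probability is
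$$(1+o(1))\,\frac{3d}{8\chi_3}\log^2(1/\varepsilon).$$
For predetermined schedules, or for a mean-square target, $\chi_1$ replaces $\chi_3$. Adaptivity thus removes exactly two slow modes. When widths are chosen per block, there is a threshold at block size three. If every block has at least three coordinates, the leading coefficient has the order of the inverse step size. For almost every Hessian, a single block of one or two coordinates keeps it bounded as the step size tends to zero. The causal lower bounds rest on a Gaussian comparison inequality for linear images of a cube.

## 1 INTRODUCTION

The states of Adam can be stored in eight or even four bits per coordinate (Dettmers et al., 2022; Li et al., 2023). A numerical format is normally shared by a tensor or by a block of coordinates. Its width can change during training, either on a schedule or in response to the run.

Anonymous (2027) introduced a model for comparing these choices. Every write receives fresh uniform dither, a causal policy selects the widths, and the cost is their sum. For scalar and separable objectives, under step-size and horizon conditions, that work characterizes the order of the cost of a mean-square target. In the scalar case it is $T+\log^2(1/\varepsilon)$, and a predetermined ramp attains it. The constants depend on the problem. The result therefore does not say whether observing the errors can overcome a small step size or poor conditioning, and it does not cover coupled coordinates.

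A policy cannot choose the sign of an error, but it can choose the size. It can inject large errors when the iterate is badly placed and small errors when it is well placed. In a linear system this never reduces the mean-square error, but it can reduce the error of almost every run. As with the recurrence of random walks, the outcome depends on how many directions the noise moves at once.

We study this effect for runs that converge to a nondegenerate local minimizer. Throughout, the horizon exceeds a threshold of order $\log(1/\varepsilon)$, and widths are at least of order $(\log\log(1/\varepsilon))^2$. Policies may know the objective and the entire error history.

**Central question.** How much cumulative precision does a causal policy need to reach $|x_T-x^*|^2\le\varepsilon$ with high probability, and when is this less than a predetermined schedule needs?

We make three contributions.

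1. **The exact leading cost.** Suppose that $d\ge3$, each of the four writes has one width, and the step size is small. The optimal cost is then determined by the third smallest Hessian eigenvalue. No spectral gap or genericity is needed. The saving over predetermined schedules is the factor $\chi_3/\chi_1$, which is close to $\lambda_3/\lambda_1$ and can be arbitrarily large.
2. **A threshold at block size three.** Let $s$ be the effective step size, assumed small. If all blocks have at least three coordinates, the cost is $\Theta(s^{-1}\log^2(1/\varepsilon))$. If one block has at most two coordinates and no Hessian eigenvector vanishes on it, the cost is $O(\log^2(1/\varepsilon))$ with a constant independent of $s$. The zero-mean rounding errors of one scalar can thus accelerate all $d$ coordinates.
3. **A limit on adaptivity for block formats.** For a random eigenbasis, blocks of size at least four, and a small step size, every causal policy removes at most $O(\log d)$ slow modes. This follows from a deterministic criterion based on stable rank.

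The main tool is an inequality that holds at every noise scale. If $B\neq0$ satisfies $\|B\|_F^2\ge3\|B\|^2$ and $U$ is uniform on a centered cube, then $\mathbb E\ln|y+BU|>\ln|y|$ for all $y\ne0$.

### 1.1 Related Work

**Precision schedules.** Tang et al. (2026) give sufficient precisions for adaptive optimizers. Yan et al. (2021) allocate gradient bits over time, and Van Dessel & Glineur (2023) optimize inexactness schedules against convergence bounds. Wang & Mahoney (2026) prove scaling laws for stochastically rounded SGD with schedules fixed before training. The closest work is Anonymous (2027), from which we take the dither model, the causal policies, the cumulative cost, and the terminal ramp. Its lower bound uses maximal inequalities and loses a constant factor at each write. Identifying a contraction rate close to one requires an estimate with no such loss.

**Control through noise.** That state-dependent noise can stabilize a system is classical (Arnold et al., 1983; Mao, 1994). Gurel-Gurevich et al. (2014) show that controlling the variance of a martingale can localize it. Our upper bounds use this idea with dyadic radii and a fixed noise shape. The eigenvector condition in our second contribution is the controllability test of Hautus (1969).

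**Transience and maximal functions.** Peres et al. (2013) use the potential $|y|^{-\alpha}$ and a trace condition on step covariances to prove transience of adaptively chosen random walks. We use the same potential. Our steps can be as large as the distance to the target at every scale, so a second-order expansion does not suffice. For averages over Euclidean balls, superharmonicity handles all scales and gives fixed points of the maximal operator in dimension three and above (Korry, 2001). Zbarsky (2021) studies other convex bodies. Here we need arbitrary linear images of cubes with stable rank at least three.

## 2 DITHERED ADAM AND PRECISION COMPLEXITY

This section specifies the model and states the results.

### 2.1 Numerical oracle and causal policies

We write $\log$ for the base-two logarithm, $|\cdot|$ for the Euclidean norm, and $\|B\|$ for the operator norm. The stable rank of a nonzero matrix is $\|B\|_F^2/\|B\|^2$.

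**Dithered Adam.** Fix $\eta,\sigma>0$ and $0<\beta_1,\beta_2<1$. Put $\gamma_i=1-\beta_i$ and $s=\eta/\sigma$. Starting from $x_0\in\mathbb R^d$ and $m_0=v_0=0$, the recursion is, with coordinatewise operations,
$$
\begin{aligned}
g_t&=\nabla f(x_{t-1})+\xi_t^g, & m_t&=\beta_1m_{t-1}+\gamma_1g_t+\xi_t^m,\\
v_t&=[\beta_2v_{t-1}+\gamma_2g_t^2+\xi_t^v]_+, & x_t&=x_{t-1}-\frac{\eta\,m_t/(1-\beta_1^t)}{\sigma+\sqrt{v_t/(1-\beta_2^t)}}+\xi_t^x .
\end{aligned}\tag{1}
$$

**Standing assumptions.** We place the minimizer at the origin. Every result about (1) assumes the following.

- **(A1)** $f\in C^1(\mathbb R^d)$, and $\nabla f(x)=Hx+O(|x|^2)$ near $0$. The symmetric matrix $H$ has eigenvalues $0<\lambda_1\le\dots\le\lambda_d$ and orthonormal eigenvectors $q_1,\dots,q_d$.
- **(A2)** Without write errors, $x_t\to0$.
- **(A3)** $s\lambda_d\le1$.

**Contraction rates.** For $0\le a\le1$, let $\varrho(a)$ be the largest modulus of a root of
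$$\zeta^2-(1+\beta_1-\gamma_1a)\zeta+\beta_1.\tag{2}$$
This function is nonincreasing and at least $\sqrt{\beta_1}$. The roots are positive and distinct when $a<a_*:=(1-\sqrt{\beta_1})/(1+\sqrt{\beta_1})$. Near zero, $\varrho$ is analytic and $\varrho(a)=1-a+O(a^2)$. We set
$$\rho_i=\varrho(s\lambda_i),\qquad \chi_i=-\log\rho_i .$$
Thus $\chi_i\sim s\lambda_i/\ln2$ as $s\lambda_i\to0$.

**Write errors.** For a target $\varepsilon$, define
$$\ell=\tfrac12\log(1/\varepsilon),\qquad b_0=\lceil\log^2\ell\rceil,\qquad n_\varepsilon=\lceil2\ell/\chi_1\rceil .$$
Fix a partition of the coordinates into blocks. Each iteration writes $g,m,v,x$ in this order, one block at a time. A write of block $J$ with integer width $b\ge b_0$ has radius $2^{-b}$ and error $2^{-b}U$. Given the history and the chosen width, $U$ is uniform on $[-1,1]^J$.

**Definition 1 (Policies).** A causal policy selects each width from the earlier outcomes and independent randomness. It may depend on $f$, $\varepsilon$, and $T$. A predetermined schedule is a policy with nonrandom widths.

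### 2.2 Precision complexity and main results

Every policy pays $4db_0T$ for the minimum widths, so we measure the remaining cost. A write of block $J$ with width $b$ costs $|J|(b-b_0)$.

**Definition 2 (Precision complexity).** $\mathcal C(\varepsilon,T)$ is the infimum of the expected total cost over causal policies with
$$\mathbb P(|x_T|^2\le\varepsilon)\ge1-1/\ell.\tag{3}$$

Asymptotic statements are for $\varepsilon\to0$ with the problem fixed, uniformly over $T\ge n_\varepsilon$. Unless stated otherwise, constants may depend on the problem, but not on $\varepsilon$, $T$, or the policy.

**Theorem 1 (Third-eigenvalue law).** *Let $d\ge3$, and let all coordinates form one block. There is $\tau>0$, depending only on $\beta_1$ and $q_1,q_2,q_3$, such that $s\lambda_3\le\tau$ implies*
$$\mathcal C(\varepsilon,T)=\frac{3d}{2\chi_3}\,\ell^2+O(\ell b_0).$$

This is a special case of a bound for general partitions. Let $Q_p$ be the $p\times d$ matrix with rows $q_1^\top,\dots,q_p^\top$. Let $Q_{p,J}$ consist of its columns in $J$.

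**Theorem 2 (Stable-rank criterion).** *Let $3\le p\le d$. Suppose that $Q_{p,J}$ is nonzero and has stable rank at least three for every block $J$. There is $\tau>0$, depending only on $\beta_1$, $Q_p$, and the partition, such that $s\lambda_p\le\tau$ implies*
$$\frac{3d}{2\chi_p}\,\ell^2-O(\ell b_0)\le\mathcal C(\varepsilon,T)\le\frac{3d}{2\chi_3}\,\ell^2+O(\ell b_0).$$
*If all the stable ranks are at least $3.2$, the lower bound holds with $\tau$ depending only on $\beta_1$.*

The matrix $Q_3$ has orthonormal rows, so its stable rank is three. Theorem 1 follows.

**Theorem 3 (Block-size threshold).** *Fix $H$, $\beta_1$, and the partition. There are $c,C,s_0>0$, depending only on these data, with the following property. For each $s\le s_0$, all sufficiently small $\varepsilon$, and all $T\ge n_\varepsilon$:*

*(a) If every block has at least three coordinates, then $c\,\ell^2/s\le\mathcal C(\varepsilon,T)\le C\ell^2/s$.*

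*(b) If some block $J$ has $|J|\le2$ and no eigenvector of $H$ vanishes on $J$, then $\mathcal C(\varepsilon,T)\le C\ell^2$.*

How small $\varepsilon$ must be depends on the problem, including $s$. The eigenvector condition in (b) holds for almost every $H$. Part (a) is Theorem 2 with $p=d$, because $Q_{d,J}$ has $|J|$ orthonormal columns. Part (b) is proved in Appendix B.2.

### 2.3 Comparison with predetermined schedules

Let $\mathcal C_{\rm det}$ be the complexity when only predetermined schedules are allowed. Let $\mathcal C_{\rm ms}$ be the causal complexity when (3) is replaced by $\mathbb E|x_T|^2\le\varepsilon$.

**Proposition 4.** *Suppose that $s\lambda_1<a_*$ and that $q_1$ vanishes on no block. Then both $\mathcal C_{\rm det}(\varepsilon,T)$ and $\mathcal C_{\rm ms}(\varepsilon,T)$ equal $\frac{3d}{2\chi_1}\ell^2+O(\ell b_0)$.*

In the setting of Theorem 1, therefore, $\mathcal C_{\rm det}/\mathcal C\to\chi_3/\chi_1$.

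**Corollary 5 (Random eigenbasis).** *Let every block have at least four coordinates, let the eigenbasis be Haar distributed, and put $p=\lceil900\ln d\rceil$. With probability tending to one as $d\to\infty$, every problem with this eigenbasis and $s\lambda_p\le\tau(\beta_1)$ satisfies*
$$\limsup_{\varepsilon\to0}\ \mathcal C_{\rm det}(\varepsilon,T)/\mathcal C(\varepsilon,T)\le\chi_p/\chi_1 .$$

Both statements are proved in Appendix C.

## 3 A MATCHING ADAPTIVE POLICY

The policy follows a terminal ramp that is too steep for the slowest modes. It corrects those modes by lowering the parameter precision at suitable times. We begin with the linear description of Adam used in both bounds.

Put $z_t=(x_t,sm_t)$ and $\xi'_t=\gamma_1\xi_t^g+\xi_t^m$. Let $\delta_t$ be the largest radius among the $g$, $m$, and $x$ writes of iteration $t$. Define
$$A=\begin{pmatrix}I-\gamma_1sH&-\beta_1I\\ \gamma_1sH&\beta_1I\end{pmatrix}.$$

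**Lemma 6 (Linearization).** *There are $c,C>0$, $\mu<1$, and a norm $\|\cdot\|_*$ such that the following holds for small $\varepsilon$, every policy, and every $t\ge b_0$. We have $|z_t|\le1$, $\|z_t\|_*\le\mu\|z_{t-1}\|_*+C\delta_t$, and*
$$z_t=Az_{t-1}+(\xi_t^x,0)+s(-\xi'_t,\xi'_t)+e_t,\qquad |e_t|\le\theta(|z_{t-1}|+\delta_t),\tag{4}$$
*where $\theta=C2^{-cb_0}$.*

The proof is in Appendix C.1. Note that $\theta$ is smaller than every fixed power of $1/\ell$.

**Slow coordinates.** In the Hessian eigenbasis, $A$ splits into $2\times2$ matrices $A_i$. The characteristic polynomial of $A_i$ is (2) with $a=s\lambda_i$. When $s\lambda_i<a_*$, the row vector $(1,-\beta_1/(\rho_i-\beta_1))$ is a left eigenvector for $\rho_i$. If $s\lambda_p<a_*$, these rows define a map $\Pi:\mathbb R^{2d}\to\mathbb R^p$ with
$$\Pi A=\Lambda\Pi,\qquad \Lambda=\operatorname{diag}(\rho_1,\dots,\rho_p),\qquad \Pi(\xi,0)=Q_p\xi .$$
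Write $z_t$ as a combination of the corresponding $p$ right eigenvectors plus a vector $w_t\in\ker\Pi$. We allow $p=0$, in which case $w_t=z_t$.

On $\ker\Pi$ we have $\|A^j\|\le C(1+j)\rho_{p+1}^j$, with the convention $\rho_{d+1}=\sqrt{\beta_1}$. Consider a window of $O(\ell)$ iterations starting at $t_0\ge b_0$. Let a bar denote division by a constant multiple of $\rho^{t-t_0}$, where $\rho\ge\rho_{p+1}$. If $|\bar z_{t_0}|$ and all subsequent $\bar\delta_t$ in the window are at most $S$, then summing (4) gives
$$\max_t|\bar w_t|\le C\ell^2\big(S+\theta\max_t|\bar z_t|\big).\tag{5}$$

The next lemma says that dither can imitate a chosen displacement in one or two dimensions. We call a radius *dyadic* if it is zero or an integer power of two.

**Lemma 7 (Placement).** *Let $B$ have one or two orthonormal rows. There is $\alpha\in(0,1]$ such that every $\kappa>0$ admits $n_0$ and $K$ with the following property. For every vector $u$, a causal choice of dyadic radii $r_j\le K|u|$ gives*
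$$\mathbb E\Big|\sum_{j=1}^{n_0}r_jBU_j-u\Big|^\alpha\le\kappa|u|^\alpha,$$
*where the $U_j$ are independent vectors with independent $\mathrm{Unif}[-1,1]$ coordinates.*

The proof is in Appendix B.1.

**Definition 3 (Steering).** The first $p$ modes can be steered at rate $\rho$ if there are a norm on $\mathbb R^p$ and constants $\alpha\in(0,1]$, $n$, and $K$ with the following property. For every $y\in\mathbb R^p$, some causal rule assigns dyadic radii at most $K\|y\|$ to the blocks of $n$ parameter writes, so that their errors $\xi_j$ satisfy
$$\mathbb E\Big\|\Lambda^ny+\sum_{j=1}^n\Lambda^{n-j}Q_p\xi_j\Big\|^\alpha\le\tfrac12\rho^{\alpha n}\|y\|^\alpha.\tag{6}$$

**Proposition 8 (Upper bound).** *Suppose that the first $p$ modes can be steered at a rate $\rho\in[\rho_{p+1},\rho_1]$, and put $\chi=-\log\rho$. Then some causal policy satisfies (3) and costs at most $\frac{3d}{2\chi}\ell^2+O(\ell b_0)$ on every path. For $p=0$ and $\rho=\rho_1$, the policy is predetermined and $|x_T|^2\le\varepsilon$ surely.*

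*Proof.* Put $t_0=T-n\lceil\ell/(n\chi)\rceil$. The second-moment width is always $b_0$. The other widths start at $b_0$ and equal $2b_0$ during the last $C_1b_0$ iterations up to $t_0$. Since $T\ge n_\varepsilon$, these iterations occur after time $b_0$. For a large fixed integer $C_1$, Lemma 6 gives $|z_{t_0}|\le C2^{-2b_0}$.

At iteration $t_0+j$, the default width of the $g$, $m$, and $x$ writes is $2b_0+\lceil\chi j\rceil$. Let a bar denote division by $2^{-2b_0}\rho^{t-t_0}$.

Divide the remaining iterations into epochs of length $n$. At the start of epoch $i$, put $Y_i=\|\Pi\bar z\|$. If $Y_i>S:=\ell^{3/\alpha}$, the policy aborts and uses width $b_0$ from then on. Otherwise it runs the rule of Definition 3 with $y=\Pi z$. Whenever the rule requests a radius below the default, the policy uses the default radius and passes the observed normalized dither to the rule.

All requested radii are at most $CS2^{-2b_0}\le2^{-b_0}$, so the policy is admissible. No width exceeds its default. The cost is therefore at most
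$$O(b_0^2)+3d\sum_{j=1}^{T-t_0}(b_0+\chi j+1)=\frac{3d}{2\chi}\ell^2+O(\ell b_0).$$

Until an abort, $\bar\delta_t\le CS$. Epochs have bounded length, so (4) gives $|\Pi\bar z_t|\le C(S+\theta\max|\bar z|)$ over this period. Together with (5), this yields
$$\max|\bar z_t|\le C\ell^2S,\qquad |\bar e_t|\le1.\tag{7}$$
Thus the default-radius errors and the remainders change the rescaled endpoint of an epoch by at most a constant. By (6) and the subadditivity of $r\mapsto r^\alpha$,
$$\mathbb E[Y_{i+1}^\alpha\mid\text{past}]\le\tfrac12Y_i^\alpha+C$$
whenever epoch $i$ is run.

The first $Y_i$ is bounded, so $\mathbb E[Y_i^\alpha;\text{ no earlier abort}]\le C$ for every $i$. Markov's inequality and a union bound show that the abort probability is $O(\ell S^{-\alpha})=O(\ell^{-2})$. Without an abort, (7) gives
$$|x_T|\le C\ell^2S\,2^{-2b_0}2^{-\ell}\le\sqrt\varepsilon .$$
For $p=0$, we take $n=1$ and the rule that requests radius zero. The policy then uses only default widths and never aborts. □

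**Upper bound in Theorem 2.** Apply Lemma 7 with $B=Q_2$, $u=-y$, and $\kappa=1/8$, using the same radius in every block. Take $n=n_0$. The vector in (6) differs from $y+\sum_jQ_2\xi_j$ by at most $C\|\Lambda-I\|\,|y|$, where $C$ depends only on $Q_2$.

If $s\lambda_3$ is small enough in terms of $Q_2$ and $\beta_1$, the left side of (6) is at most $|y|^\alpha/4$, and $\rho_3^{\alpha n}\ge1/2$. The first two modes can then be steered at rate $\rho_3$, and Proposition 8 applies. □

## 4 THE COST OF CONCENTRATING THREE MODES

We now show that the stable-rank condition prevents any further gain. In the two lemmas below, $U$ has independent $\mathrm{Unif}[-1,1]$ coordinates. Both are proved in Appendix A.

**Lemma 9 (Gaussian comparison).** *For every matrix $B$, vector $y$, and $a>0$,*
$$\mathbb Ee^{-a|y+BU|^2}\le\det(I+aBB^\top)^{-1/3}\exp\!\big(-y^\top(a^{-1}I+BB^\top)^{-1}y\big).\tag{8}$$
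*If $B$ has stable rank at least three and $y\ne0$, then*
$$\mathbb E\ln|y+BU|^2\ge\ln|y|^2+\int_1^\infty e^{-r|y|^2/\|B\|^2}\,\frac{dr}r>\ln|y|^2.\tag{9}$$

**Lemma 10 (Repulsion at every scale).** *Let $\mathcal K$ be a compact set of nonzero matrices of stable rank at least three. For every sufficiently small $\alpha>0$, there is $C$ such that*
$$\mathbb E|y+\delta BU|^{-\alpha}\le\min\{|y|^{-\alpha},\,C\delta^{-\alpha}\}\tag{10}$$
*for all $y$, all $\delta>0$, and all $B$ in a neighborhood of $\mathcal K$ that does not depend on $\alpha$.*

**Proposition 11 (Pathwise lower bound).** *Assume the hypotheses for the lower bound in Theorem 2, and put $n=\lceil\ell/\chi_p\rceil$. For every causal policy, the following holds outside an event of probability $O(\ell^{-2})$. If $|x_T|^2\le\varepsilon$, then for $1\le j\le n$ every $g$, $m$, and $x$ width at iteration $T-n+j$ is at least $\chi_pj-C\log\ell$.*

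*Proof.* We take $\tau<a_*$ and put $t_0=T-n\ge b_0$.

*Step 1: Predicted terminal coordinates.* Define $y_t\in\mathbb R^p$ by
$$y_t^i=\rho_i^{-(T-t)}\big\langle(q_i,0),A^{T-t}z_t\big\rangle .$$
Then $y_T=Q_px_T$. Let $\rho_i'=\beta_1/\rho_i<\rho_i$ be the other eigenvalue of $A_i$. The right eigenvector for $\rho_i$ has a nonzero parameter component. Hence $y_t$ equals a fixed invertible diagonal matrix times $\Pi z_t$, plus $O(|w_t|)$. In particular,
$$|z_t|\le C(|y_t|+|w_t|).\tag{11}$$

Apply the first row of $\rho_i^{-r}A_i^r$ to $(1,0)^\top$ and to $(1,-1)^\top$. The results are
$$h_i^x(r)=1+\frac{\rho_i'-\beta_1}{\rho_i-\rho_i'}\big(1-(\rho_i'/\rho_i)^r\big),\qquad h_i^m(r)=\sum_{j=0}^r(\rho_i'/\rho_i)^j.\tag{12}$$
By the two-term recurrence, it suffices to check these formulas at $r=0,1$. With $r=T-t$, equation (4) becomes
$$y_t=\Lambda y_{t-1}+\operatorname{diag}(h_i^x(r))Q_p\xi_t^x-s\operatorname{diag}(h_i^m(r))Q_p\xi_t'+e_t',\qquad |e_t'|\le C|e_t|.\tag{13}$$

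As $\tau\to0$, we have $h_i^x(r)\to1$ and $h_i^m(r)\to\sum_{j\le r}\beta_1^j$, uniformly in $r$ and $i\le p$. A write of block $J$ with radius $\delta$ therefore adds
$$\kappa\,\delta\,DQ_{p,J}U$$
to $y$. Here $\kappa$ is a nonrandom scalar with $|\kappa|$ bounded above and away from zero. The nonrandom diagonal matrix $D$ tends uniformly to $I$ as $\tau\to0$, at a rate depending only on $\beta_1$.

For small $\tau$, Lemma 10 gives a common $\alpha\in(0,1)$ for all these increments. If the stable ranks are at least $3.2$, it suffices that $\|D-I\|\le0.01$. The matrices $DQ_{p,J}$ then lie in compact sets of stable rank at least $3.2(0.99/1.01)^2>3$.

*Step 2: The remainders.* Let a bar denote division by $\rho_p^{t-t_0}$. Split each iteration of (13) into consecutive steps: multiplication by $\Lambda/\rho_p$, the block writes in their actual order, and addition of $\bar e'_t$. This gives an adapted sequence $Y_0,\dots,Y_N$ from $\bar y_{t_0}$ to $\bar y_T$, with $N=O(\ell)$.

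If step $u$ is a write, let $S_u$ be its rescaled radius. Otherwise let $S_u=|Y_u|$. Put $S=\max\{1,\max_uS_u\}$. Equations (5) and (11) give $\max|\bar z_t|\le C\ell^2S$. Thus, on every path,
$$|\bar e_t'|\le C_2\theta\ell^2S\qquad(t_0<t\le T).\tag{14}$$

*Step 3: Repulsion from the largest scale.* Fix $u$ and work on the event $S_u\ge1$. Define
$$R=\ell^{-3/\alpha}S_u,\qquad V(y)=\min\{1,(R/|y|)^\alpha\}.$$
We have $\mathbb E[V(Y_u);S_u\ge1]\le C\ell^{-3}$. For a write, this follows from the second bound in (10), since the radius is chosen before the dither. For the other steps it is immediate.

We follow $V$ after step $u$:

- Multiplication by $\Lambda/\rho_p$ does not decrease $|y|$, so it does not increase $V$.
- By the first bound in (10), no write increases $V$ in conditional expectation, whatever its radius.
- A remainder of size at most $C_2\theta\ell^2S_u$ increases $V$ by at most $C_2\theta\ell^{2+3/\alpha}$, because $V$ is $(1/R)$-Lipschitz.

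Set the process $V(Y_j)$ to zero from the first larger remainder onward. Its terminal expectation is at most
$$C\ell^{-3}+C\theta\ell^{3+3/\alpha}=O(\ell^{-3}).$$
By (14), the process is never set to zero when $S_u=S$. Therefore
$$\mathbb P\big(S_u=S,\ |Y_N|\le\ell^{-3/\alpha}S\big)=O(\ell^{-3}).$$

A union bound over $u$ shows that, with probability $1-O(\ell^{-2})$,
$$S\le\max\{1,\ell^{3/\alpha}|Y_N|\}.$$
If also $|x_T|\le2^{-\ell}$, then $|Y_N|\le\rho_p^{-n}2^{-\ell}\le1/\rho_p$. Hence $\delta_{t_0+j}\le C\ell^{3/\alpha}\rho_p^j$, which is the claim. □

**Lower bound in Theorem 2.** Every write has nonnegative cost. A policy satisfying (3) therefore has expected cost at least
$$\big(1-O(1/\ell)\big)\,3d\sum_{j=1}^n(\chi_pj-C\log\ell-b_0)=\frac{3d}{2\chi_p}\ell^2-O(\ell b_0).\qquad\square$$

## 5 CONCLUSION

Under the stated assumptions, the value of adaptive precision is set by the number of directions in which each write acts. One width per vector removes exactly two slow modes. Blocks of size at least three preserve the inverse dependence on the step size, while one smaller block generically removes it.

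The results have three limitations. The minimum width keeps the second-moment errors from changing the effective step size appreciably, so the constant widths allowed by Anonymous (2027) are not covered. The exact law needs $s\lambda_3$ to be small, with a threshold that depends on the eigenvectors. Finally, the adaptive policies use the minimizer and the Hessian. They show that the lower bound is attained within the model, and we do not claim that they are practical training methods.

## REPRODUCIBILITY STATEMENT

All proofs are in Sections 3–4 and Appendices A–C. The paper contains no experiments. The numerical inequalities in Appendix A.1 can be checked by hand.

## A INEQUALITIES FOR UNIFORM DITHER

This appendix proves a scalar inequality and derives Lemmas 9 and 10 from it.

### A.1 A scalar inequality

**Lemma 12.** *For $U\sim\mathrm{Unif}[-1,1]$, $a\ge0$, and $u\in\mathbb R$,*
$$\mathbb Ee^{-a(u+U)^2}\le(1+a)^{-1/3}e^{-au^2/(1+a)}.$$

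*Proof.* Put $\omega=1+a$ and $c=-au/(1+a)$. Completing the square reduces the claim to
$$R(\omega,c):=\omega^{1/3}Z\le1,\qquad Z=\frac12\int_{-1}^1k(x)\,dx,\qquad k(x)=e^{x^2-\omega(x-c)^2},$$
for $\omega\ge1$ and $c\in\mathbb R$.

The function $R$ is continuous, is even in $c$, and tends to zero as $\omega+|c|\to\infty$. Also
$$R(1,c)=e^{-c^2}\frac{\sinh2c}{2c}\le e^{-c^2/3}\le1.$$
It therefore suffices to bound $R$ at critical points with $\omega>1$ and $c\ge0$.

At such a point, the density $k/(2Z)$ has mean $c$ and variance $1/(3\omega)$. Integrating $k'$ and $((x-c)k)'$ gives
$$k(1)-k(-1)=4cZ,\qquad(1-c)k(1)+(1+c)k(-1)=2Z\,\frac{\omega+2}{3\omega}.\tag{15}$$

**Case 1: $c=0$.** The second identity gives
$$R=\omega e^{1-\omega}\cdot\frac{3\omega^{1/3}}{\omega+2},$$
and both factors are at most one.

**Case 2: $c>0$.** Put $\zeta=2\omega c$. Dividing the identities in (15) yields
$$\zeta\coth\zeta=\frac{\omega+2}3+\frac{\zeta^2}{2\omega}.\tag{16}$$

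There is no solution with $\zeta\le1$. The left side is at most $1+\zeta^2/3$, and the right side exceeds this by
$$\frac{\omega-1}3+\zeta^2\Big(\frac1{2\omega}-\frac13\Big).$$
This quantity is positive for $\omega\le3/2$. For larger $\omega$, it is at least $\omega/3+1/(2\omega)-2/3>0$.

There is also no solution with $1\le\zeta\le3.5$. The right side of (16) is at least $2/3+\sqrt{2/3}\,\zeta$. The convex function $\zeta\coth\zeta$ lies below this line at both endpoints, as $1.32<1.48$ and $3.51<3.52$.

Thus $\zeta>3.5$, which gives $0<\zeta\coth\zeta-\zeta<1/150$. Equation (16) now implies
$$\omega P(c)\ge1.98,\qquad P(c)=6c(1-c)-1 .$$
In particular, $P(c)>0$, $c<0.79$, and $(1-c)^2>1/24$.

The first identity in (15) gives $Z\le e^{1-\omega(1-c)^2}/(4c)$. We use the tangent bounds
$$\tfrac13\ln\omega\le\ln2+\tfrac\omega{24}-\tfrac13,\qquad-\ln(2c)\le\tfrac2{3c}-1-\ln\tfrac43 .$$
They yield
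$$\ln R\le\frac2{3c}-0.62-\frac{1.98\,[(1-c)^2-1/24]}{P(c)}=-\frac{G(c)}{cP(c)},$$
where
$$G(c)=-1.74c^3+3.76c^2-2.7225c+\tfrac23 .$$
The discriminant of $G'$ is $56.5504-56.8458<0$, so $G$ is decreasing. Since $G(0.8)>0.004$, we conclude that $R<1$. □

### A.2 Proof of Lemma 9

For a positive definite matrix $\Gamma$, put
$$F_\Gamma(y)=(\det\Gamma)^{-1/3}e^{-y^\top\Gamma^{-1}y}.$$
Let $b\ne0$ be a vector. Set $a'=b^\top\Gamma^{-1}b$ and $u=b^\top\Gamma^{-1}y/a'$. For a scalar uniform variable $U_1$,
$$(y+U_1b)^\top\Gamma^{-1}(y+U_1b)=y^\top\Gamma^{-1}y-a'u^2+a'(u+U_1)^2 .$$
Lemma 12, the Sherman–Morrison formula, and $\det(\Gamma+bb^\top)=(1+a')\det\Gamma$ give
$$\mathbb EF_\Gamma(y+U_1b)\le F_{\Gamma+bb^\top}(y).$$
Starting from $\Gamma=I/a$ and applying this to each column of $B$ proves (8).

For (9), scale so that $\|B\|=1$. The eigenvalues of $BB^\top$ lie in $[0,1]$ and sum to at least three. Concavity of the logarithm gives $\det(I+aBB^\top)\ge(1+a)^3$. Hence
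$$\mathbb Ee^{-a|y+BU|^2}\le\frac1{1+a}\,e^{-a|y|^2/(1+a)}.$$
The substitution $r=a/(1+a)$ has $dr/r=da/(a(1+a))$. Frullani's formula therefore gives
$$
\begin{aligned}
\mathbb E\ln\frac{|y+BU|^2}{|y|^2}
&=\int_0^\infty\big(e^{-a|y|^2}-\mathbb Ee^{-a|y+BU|^2}\big)\frac{da}a\\
&\ge\lim_{h\downarrow0}\Big(\int_h^\infty-\int_{h/(1+h)}^1\Big)e^{-r|y|^2}\frac{dr}r
=\int_1^\infty e^{-r|y|^2}\frac{dr}r .
\end{aligned}
$$
Fubini's theorem applies because $\ln|y+BU|$ is integrable. □

### A.3 Proof of Lemma 10

Take a bounded neighborhood of $\mathcal K$ in which every matrix has stable rank at least $11/4$ and an entry of magnitude at least some $c>0$. Condition on all dither coordinates except the one multiplying that entry. This gives $\mathbb E|y+\delta BU|^{-1/2}\le2(c\delta)^{-1/2}$. By Jensen's inequality,
$$\mathbb E|y+\delta BU|^{-\alpha}\le\big(4/(c\delta)\big)^\alpha\qquad(0<\alpha\le1/2).\tag{17}$$
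This is the second bound in (10). For the first, scale so that $|y|=1$. We distinguish three ranges of $\delta$.

**Large radii.** For $\delta\ge4/c$, the claim follows from (17).

**Small radii.** Taylor's formula gives, uniformly for $\alpha\le1/2$,
$$\frac{\mathbb E|y+\delta BU|^{-\alpha}-1}\alpha=\frac{\delta^2}6\big[(2+\alpha)|B^\top y|^2-\|B\|_F^2\big]+O(\delta^3).$$
The bracket is at most $-c^2/4$. The claim follows for $\delta\le\delta_0$, with $\delta_0>0$ independent of $\alpha$.

**Intermediate radii.** For $\delta_0\le\delta\le4/c$, put $W=\ln|y+\delta BU|$. By (17), $\mathbb Ee^{|W|/2}$ is uniformly bounded. Thus $\mathbb EW$ is continuous in $(y,\delta,B)$. By (9) and compactness, $\mathbb EW\ge c'>0$ after shrinking the neighborhood. For small $\alpha$,
$$\mathbb Ee^{-\alpha W}\le1-c'\alpha+C\alpha^2\le1.\qquad\square$$

## B STEERING BY DITHER

This appendix proves the placement lemma and uses it to control all modes from one small block.

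### B.1 Proof of Lemma 7

For $u=0$, use radius zero. Otherwise put $X=BU$, $y_0=-u$, and $y_j=y_{j-1}+r_jX_j$. We construct a function $W(y)=\ln|y|+O(1)$ and a dyadic radius $r\le C|y|$ for each $y\ne0$. The increments of $W$ will be uniformly bounded and have mean at most $-c<0$.

This is sufficient. For small $\alpha$, the conditional expectation of $e^{\alpha W}$ then contracts by a fixed factor $\mu'<1$ at each step. Hence $\mathbb E|y_j|^\alpha\le C(\mu')^j|u|^\alpha$, and we choose $n_0$ large. The bounded increments also give $r_j\le K|u|$ for $j\le n_0$.

Write $h=r/|y|$. Every interval $[h_1,2h_1]$ with $h_1>0$ contains a value of $h$ that comes from a dyadic radius.

**One row.** Take $W=\ln|y|$. Its mean increment is $-h^2/6+O(h^4)$, so a small fixed interval of values of $h$ works.

**Two rows.** Identify the plane with $\mathbb C$ and write $X=\sum_ic_iU^{(i)}$. The entire function
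$$\mathbb Ee^{\zeta X}=\prod_{i:\,c_i\ne0}\frac{\sinh(c_i\zeta)}{c_i\zeta}$$
has zeros, so it is not constant. Let $\nu$ be the least positive integer with $\mathbb EX^\nu\ne0$. Symmetry makes $\nu$ even. Orthonormality of the rows gives $\mathbb EX^2=0$, so $\nu\ge4$.

Rotate the plane so that $\mathbb EX^\nu=\nu c_0$ with $c_0>0$. For $\phi=\arg y$ and small $h$, the power series of the complex logarithm gives
$$\mathbb E\ln|y+rX|-\ln|y|=-c_0h^\nu\cos(\nu\phi)+O(h^{\nu+1}).\tag{18}$$

Choose a smooth $2\pi$-periodic function $\psi$ with $\psi''=-1$ wherever $\cos(\nu\phi)\le1/2$. Such a function is obtained by integrating twice a smooth function of mean zero with these values. Since $X$ has covariance $I/3$,
$$\mathbb E\psi(\arg(y+rX))-\psi(\phi)=\frac{h^2}6\psi''(\phi)+O(h^3).\tag{19}$$
We take $W(y)=\ln|y|+\iota\,\psi(\arg y)$ and choose the parameters in the following order.

1. Where $\cos(\nu\phi)>1/2$, use $h\in[h_1,2h_1]$. For small $h_1$, the drift in (18) is at most $-c_0h_1^\nu/4$.
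2. Choose $\iota>0$ so small that the drift of $W$ in these sectors is at most $-c_0h_1^\nu/8$.
3. In the other sectors, use $h\in[h_2,2h_2]$. By (18), (19), and $\nu\ge4$, the drift of $W$ is at most $-\iota h^2/6+O(h^3)$. This is uniformly negative for small fixed $h_2$. □

### B.2 Proof of Theorem 3(b)

We verify Definition 3 with $p=d$. After applying $Q_d^\top$, the matrix $\Lambda$ becomes $\varrho(sH)$, and parameter errors enter unchanged. The rule uses nonzero radii only in block $J$.

*Step 1: A rescaling.* Put $K_0=\{0\}$, $K_1=\mathbb R^J$, and $K_{j+1}=K_j+HK_j$ for $j\geq1$. The orthogonal complement of the final space is invariant under $H$. If it were nonzero, it would contain an eigenvector vanishing on $J$. Hence $K_r=\mathbb R^d$ for some least $r$.

Let $V_j=K_j\cap K_{j-1}^\perp$. The symmetric matrix $H$ is block tridiagonal in this decomposition. Its subdiagonal part $N$ satisfies $NV_j=V_{j+1}$ for $j<r$, and $N^r=0$.

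For a large integer $n_1$, let $D_s$ multiply $V_j$ by $(n_1s)^{1-j}$. We use the norm $\|y\|=|D_sy|$. The map $D_s$ fixes the errors, which lie in $V_1$. For fixed $n_1$ and $s\to0$,
$$D_s(sH)D_s^{-1}\to N/n_1,\qquad\widetilde\Lambda:=D_s\,\varrho(sH)\,D_s^{-1}\to\varrho(N/n_1).$$
Put $M=e^{-N}$. Since $\varrho(a)=1-a+O(a^2)$, for fixed $i\ge0$ and $j\ge1$ we have
$$\lim_{n_1\to\infty}\lim_{s\to0}\widetilde\Lambda^{\,jn_1-i}=M^j.\tag{20}$$

*Step 2: Ideal displacements.* The matrices $M,\dots,M^r$ span the polynomials in $N$. Therefore $\sum_{j=1}^rM^jV_1=\mathbb R^d$. For $\tilde y=D_sy$, choose $u_0,\dots,u_{r-1}\in V_1$ with
$$M^r\tilde y+\sum_{j=0}^{r-1}M^{r-j}u_j=0,\qquad|u_j|\le C|\tilde y|.$$
The constant depends only on $H$ and $J$.

*Step 3: Imitation by dither.* Use $r$ phases of $n_1$ steps, so that $n=rn_1$. In the first $n_0$ steps of phase $j$, apply Lemma 7 with $B=I_{|J|}$ and target $u_j$. Use radius zero in the remaining steps.

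Let $\Xi_j$ be the sum of the errors in phase $j$. The image under $D_s$ of the vector in (6) is
$$\sum_{j=0}^{r-1}M^{r-j}(\Xi_j-u_j)+E,$$
where $E$ accounts for replacing powers of $\widetilde\Lambda$ by powers of $M$.

Choose $\kappa$ in Lemma 7 so that the sum has $\alpha$th moment at most $|\tilde y|^\alpha/8$. This fixes $n_0$ and a bound $C|\tilde y|$ on all errors. By (20), we can next choose $n_1\ge n_0$, and then $s_0$, so that $|E|^\alpha\le|\tilde y|^\alpha/8$ on every path when $s\le s_0$.

Thus (6) holds with
$$\rho=\max\{2^{-1/(\alpha n)},\sqrt{\beta_1}\}<1,$$
which does not depend on $s$. After decreasing $s_0$, we have $s\lambda_d<a_*$ and $\rho\le\rho_1$. Proposition 8 completes the proof. □

## C LINEARIZATION AND COMPARISON RESULTS

This appendix proves Lemma 6 and the two statements of Section 2.3.

### C.1 Proof of Lemma 6

Put $\delta=2^{-b_0}$. In the parameter update, the coefficient of each coordinate of $m_t$ is $-s+O(\beta_1^t+\|v_t\|_\infty^{1/2})$. By (A1), when $z_{t-1}$ is small,
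$$
\begin{aligned}
|e_t|&\le C\big(|z_{t-1}|+\beta_1^t+\|v_t\|_\infty^{1/2}\big)(|z_{t-1}|+\delta_t),\\
\|v_t\|_\infty&\le\beta_2\|v_{t-1}\|_\infty+C(|z_{t-1}|^2+\delta).
\end{aligned}\tag{21}
$$
The spectral radius of $A$ is $\rho_1<1$. Choose a norm and a constant with $\|A\|_*<\mu<1$.

Fix a small $\kappa>0$. Suppose that $\|z_{t-1}\|_*$, $\|v_{t-1}\|_\infty$, and $\beta_1^t$ are at most $\kappa$, and that $\delta\le\kappa^2$. Then (21) gives
$$\|v_t\|_\infty\le\kappa,\qquad\|z_t\|_*\le\mu\|z_{t-1}\|_*+C\delta_t\le\kappa .$$
These conditions therefore persist once they hold.

By (A2), the exact run satisfies them with $\kappa/2$ at some fixed time. The state at that time depends continuously on finitely many errors. Hence every policy satisfies them from that time onward when $\varepsilon$ is small.

Iterating the two recursions gives $|z_t|+\|v_t\|_\infty\le C(2^{-ct}+\delta)$. For $t\ge b_0$, substitution in (21) proves (4), after decreasing $c$. □

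### C.2 Proof of Proposition 4

Both upper bounds follow from Proposition 8 with $p=0$.

For the lower bounds, put $t_0=T-\lceil\ell/\chi_1\rceil$ and let a bar denote division by $\rho_1^{t-t_0}$. Define the bounded random variable $\Delta=\max_{t_0<t\le T}\bar\delta_t$. Equation (5) with $p=0$ gives $\max|\bar z_t|\le C\ell^2(1+\Delta)$.

Formulas (12)–(13) with $p=1$ require only $s\lambda_1<a_*$. They give
$$\bar y_T=\bar y_{t_0}+M+E,\qquad|\bar y_{t_0}|\le C,\qquad|E|\le C\theta\ell^3(1+\Delta),$$
where $M$ is the sum of the martingale increments from the writes. Both functions in (12) are at least one, and $q_1$ vanishes on no block. Orthogonality of the increments therefore gives $\mathbb EM^2\ge c\,\mathbb E\Delta^2$.

**Mean-square target.** The target implies $\mathbb E\bar y_T^2\le C$. Taking $L^2$ norms and using $\theta\ell^3\to0$, we obtain $\mathbb E\Delta^2\le C$.

**Predetermined schedule.** Here $\Delta$ is nonrandom. The variable $M$ is independent of $\bar y_{t_0}$ and is a sum of independent uniform variables, one of which has radius at least $c\Delta$. Its density is thus at most $C/\Delta$. Consequently
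$$\mathbb P(|x_T|^2\le\varepsilon)\le C\,\frac{1+\theta\ell^3(1+\Delta)}\Delta,$$
and (3) forces $\Delta\le C$.

In both cases $\mathbb E\log\Delta\le C$. Every $g$, $m$, and $x$ width at iteration $t_0+j$ therefore has expectation at least $\chi_1j-C$. Summing over $j$ and the blocks proves the lower bounds. □

### C.3 Proof of Corollary 5

The matrix $Q_p$ has the law of $(\Gamma\Gamma^\top)^{-1/2}\Gamma$, where $\Gamma$ is a $p\times d$ standard Gaussian matrix. We use the following bounds of Davidson & Szarek (2001). For an $a\times b$ standard Gaussian matrix with $a\le b$, each of the inequalities
$$\sigma_{\max}\le\sqrt b+\sqrt a+t,\qquad\sigma_{\min}\ge\sqrt b-\sqrt a-t$$
fails with probability at most $e^{-t^2/2}$. By Gaussian concentration, its Frobenius norm is at least $\sqrt{ab}-1-t$, with the same bound on the failure probability.

Take $t=2\sqrt{\ln d}$ and a union bound over the blocks. With probability $1-O(1/d)$, all singular values of $\Gamma$ are $(1+o(1))\sqrt d$, and every column block $\Gamma_J$ satisfies
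$$\frac{\|\Gamma_J\|}{\sqrt{p|J|}}\le\frac12+\frac1{30}+o(1),\qquad\frac{\|\Gamma_J\|_F}{\sqrt{p|J|}}\ge\frac{29}{30}-o(1).$$
Thus every $Q_{p,J}$ has stable rank at least $(29/16)^2-o(1)$, which exceeds $3.2$ for large $d$. The last assertion of Theorem 2 bounds $\mathcal C$ from below. Proposition 8 with $p=0$ bounds $\mathcal C_{\rm det}$ from above, and the ratio of these bounds tends to $\chi_p/\chi_1$. □
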